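# Trading Forecast Length for Computation in Reinforcement Learning with Transition Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular planning with $\ell$-step transition look-ahead when the depth $\ell$ is allowed to grow. Pla et al. (2026b) obtain a near-optimal policy with time and memory of order $N^\ell$, where $N$ is polynomial in the problem parameters. We show how far this can be improved, even for an algorithm that sees $k$ more steps than the optimal agent it competes with.

First, for every margin $k=O(\ell^\alpha)$ with $\alpha<1$, it is PSPACE-complete to distinguish an almost maximal value from an exponentially small one. This holds with two actions and with a state space and effective horizon polynomial in $\ell$.

Second, unlimited offline computation does not help. On an explicit family of MDPs the optimal agent collects almost the maximal return, yet polynomial-size policies cannot secure more than a $2^{-\ell}$ fraction of it unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

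Third, a margin $k$ lowers the exponent of $N$ from $\ell$ to $d=1+\lceil(\ell-1)/(k+1)\rceil$. A forecast that is longer by any constant factor therefore makes planning polynomial at all depths. Under exponential time hypotheses, the exponent $d$ is optimal up to logarithmic factors, both for running time and for policy size.

## 1 Introduction

Reinforcement learning (RL) concerns an agent that maximizes its long-run reward in a Markov decision process (MDP). In many applications the agent also receives a forecast. With $\ell$-step transition look-ahead, it sees where every sequence of $\ell$ actions would lead, and this window moves forward after each decision. A longer window can only raise the optimal value, but known methods for approaching that value pay a polynomial factor for each additional step. We ask whether this cost is inherent, whether it can be moved offline, and whether it can be avoided with a slightly longer forecast.

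**Related work.** Merlis (2024) studied one-step look-ahead. Pla et al. (2026a) proved that exact planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Pla et al. (2026b) extended the hardness to every fixed discount factor and gave a randomized approximation scheme based on a dictionary of $N$ sampled transition tables. Its preprocessing time, memory and per-decision time all scale as $N^\ell$. The hardness results of both papers concern exact values, so they do not limit approximation schemes.

Batched policies (Lu et al., 2025, 2026; Merlis, 2026) avoid the exponential cost by using up one forecast before reading the next. They are optimal only within their own class. Merlis (2026) shows that fixed batching, and a class of predictive controllers, can lose a factor exponential in $\ell$. Our lower bounds apply to every efficient policy.

Games against nature are PSPACE-hard (Papadimitriou, 1985), even to approximate (Condon et al., 1997). The closest precedent for our result on policy size is Allender et al. (2002), who use interactive proofs to rule out succinct approximately optimal policies for *factored* MDPs. In those models the controller acts on an exponentially large state, which can hold a verifier. Here it controls only $\log|\mathcal S|$ bits, and the rest of the augmented state is independent noise that it cannot affect.

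We use the sum-check protocol (Lund et al., 1992), its extension to PSPACE (Shamir, 1992; Shen, 1992), and the self-correction of polynomials (Lipton, 1991; Trevisan and Vadhan, 2007). Giving the algorithm more resources than its benchmark is an idea from competitive analysis (Sleator and Tarjan, 1985).

**Contribution.** First, we prove that near-optimal planning is PSPACE-complete at constant accuracy and polynomial horizon, and that it needs time $2^{\Omega(\ell/(k+1))}$ under the randomized exponential time hypothesis (Theorem 1). The main step is to run an interactive proof inside a tabular MDP with independent transition entries. Second, we show that polynomial-size near-optimal policies always exist if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem 2). Finally, we apply the dictionary method to overlapping blocks and obtain a nearly matching upper bound (Theorem 3).

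## 2 Setting and objectives

### 2.1 Markov decision processes

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,r)$ has finitely many states and actions, a rational kernel $P$, and rational rewards in $[0,1]$. Returns are discounted by a rational $\gamma\in(0,1)$. We write $V_{\max}=(1-\gamma)^{-1}$.

### 2.2 Transition look-ahead

We use the model of Pla et al. (2026b). A *table* is an element of $\Omega=\mathcal S^{\mathcal S\times\mathcal A}$. The tables $\Theta_0,\Theta_1,\dots$ are i.i.d. with law $L=\bigotimes_{s,a}P(\cdot\mid s,a)$, and $S_{t+1}=\Theta_t(S_t,A_t)$.

A *depth-$\ell$ policy* sees the window $(\Theta_t,\dots,\Theta_{t+\ell-1})$ before choosing $A_t$. It may also use its past observations and private randomness. The optimal value $V^\star_\ell:\mathcal S\times\Omega^\ell\to[0,V_{\max}]$ is attained by a stationary policy and is the fixed point of

$$(\mathcal T_\ell V)(s,\theta_{0:\ell-1})=\max_a\Big\{r(s,a)+\gamma\,\mathbb E_{\Theta\sim L}V\big(\theta_0(s,a),\theta_{1:\ell-1},\Theta\big)\Big\}.$$

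For an initial state $s_0$, let $v^\pi$ be the expected return of $\pi$, averaged over the initial window. Let $v^\star_\ell$ be its maximum over depth-$\ell$ policies.

### 2.3 Margins and policy size

An *instance* is a tuple $I=(\mathcal M,s_0,\gamma,\ell)$ with $\ell\ge2$. Its length $|I|$ counts both $\ell$ and $\lceil V_{\max}\rceil$ **in unary**. A *margin* is a nondecreasing integer function $k=k(\ell)\ge0$ computable in time $\ell^{O(1)}$. The case $k=0$ is the usual planning problem.

**Definition 1 ($\mathrm{GAP}_k$).** Given an instance that satisfies one of the following conditions, decide which:

$$\text{YES: }\ v^\star_\ell\ge(1-1/\ell)V_{\max},\qquad\qquad\text{NO: }\ v^\star_{\ell+k}\le2^{-\ell}V_{\max}.$$

A policy has *size* $\sigma$ if a Boolean circuit with $\sigma$ gates, inputs included, maps the state, the window, a memory string and fresh random bits to the action and the next memory string. Up to polynomial overhead, size measures stored data plus per-decision time. The work needed to find the circuit is not counted.

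The *randomized exponential time hypothesis* (ETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$. The *nonuniform ETH* is the same statement for circuit size.

## 3 Hardness of near-optimal planning

Our first result rules out any useful efficient approximation once the depth is part of the input.

**Theorem 1 (Hardness of approximation with a margin).**

1. If $k=O(\ell^\alpha)$ for some $\alpha<1$, then $\mathrm{GAP}_k$ is PSPACE-complete, even with two actions.
2. Under the randomized ETH there is $c>0$ such that, for every margin $k=o(\ell/\log\ell)$, no bounded-error algorithm solves $\mathrm{GAP}_k$ in time $2^{c\ell/(k+1)}|I|^{O(1)}$.

In both parts, the hard instances have rewards in $\{0,1\}$ and length $|I|=\ell^{O(1)}$.

The value of a policy can be estimated by simulation. The theorem therefore applies to the combined preprocessing and per-decision time of any planner that guarantees $v^\pi\ge v_\ell^\star-0.99V_{\max}$, or even $v^\pi\ge v^\star_\ell/|I|^{O(1)}$. For $k=0$, the scheme of Pla et al. (2026b) costs $2^{O(\ell\log\ell)}$ on these instances, against a lower bound of $2^{\Omega(\ell)}$.

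*Proof sketch.* The agent plays the prover in a sum-check protocol whose challenges enter the window one by one. The verifier's current claim fits in the physical state. Three obstacles remain.

(i) A challenge can affect the trajectory only about $\ell$ steps after it is revealed, when the protocol is already over. We therefore let the agent *report* each challenge $u$, and we store the sum of the pairs $(u,u^3)$ over a small field. A false report corrupts this sum. For any given corruption, at most two values of the next challenge allow a repair. One check of the sum at the end thus enforces truthful reports throughout.

(ii) The final test depends on all challenges. However, a random table entry belongs to one state–action pair, so trajectories that use it merge and lose their memory. We write the test as a constant-depth network and let the agent descend through it, collecting rare random tickets. This reduces the test to a conjunction of constantly many bits. A last choice between a safe option and a gamble evaluates the conjunction while the trajectory uses only one of those bits.

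(iii) Acceptance now changes the probability of winning by only an inverse polynomial. We repeat the game polynomially many times and count the wins.

The full proof is in Appendices A.1–A.6. ∎

## 4 Size of near-optimal policies

Theorem 1 concerns finding a policy. One could still hope that a long offline phase would compress the dictionary values into a small program or network. The next result shows that such a program need not exist.

**Theorem 2 (Policy size).** Let $k=O(\ell^\alpha)$ with $\alpha<1$. There are two sequences of instances, constructible in time $n^{O(1)}$, whose $n$-th members satisfy $\ell\ge n$ and $v^\star_\ell\ge(1-1/\ell)V_{\max}$, with the following properties. Call a depth-$(\ell+k)$ policy *nontrivial* if $v^\pi>2^{-\ell}V_{\max}$.

1. The first sequence has two actions. If it admits nontrivial policies of size $n^{O(1)}$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
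2. Under the nonuniform ETH, nontrivial policies for the second sequence need size $2^{\Omega(d/\log d)}$ for infinitely many $n$, where $d=1+\lceil(\ell-1)/(k+1)\rceil$.

Conversely, if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then every instance has a stationary depth-$\ell$ policy of size $(|I|/\varepsilon)^{O(1)}$ that is $\varepsilon V_{\max}$-optimal at every state and window.

*Proof sketch.* Each repetition starts by revealing a random point $x$. The agent must announce and then prove the value $f(x)$ of a hard low-degree polynomial. A nontrivial policy must do so reliably in at least one repetition. Fixing everything except $x$ gives a circuit that computes $f$ at most points, and interpolation along random lines corrects it everywhere. See Appendix A.7. ∎

## 5 Near-optimal planning with a margin

### 5.1 Algorithm

An agent that sees $\ell+k$ tables knows everything that a depth-$\ell$ agent will see during its next $k+1$ decisions. It can therefore commit to $k+1$ actions without falling behind that agent. Unlike in batching, consecutive windows still overlap in $\ell-1$ tables.

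For $c\in\Omega^{\ell+k}$ and $Z\in\Omega^{k+1}$, let $c\oplus Z$ be the last $\ell+k$ tables of $(c,Z)$. For $\mathbf a\in\mathcal A^{k+1}$, let $G(s,c,\mathbf a)$ be the discounted reward of playing $\mathbf a$ from $s$ under $c$, and let $\phi(s,c,\mathbf a)$ be the state reached.

**Offline phase.** Draw $Z^1,\dots,Z^N$ independently from $L^{\otimes(k+1)}$ and define

$$(\widehat{\mathcal B}W)(s,c)=\max_{\mathbf a}\Big\{G(s,c,\mathbf a)+\frac{\gamma^{k+1}}N\sum_{i=1}^NW\big(\phi(s,c,\mathbf a),c\oplus Z^i\big)\Big\},\qquad W^j=\widehat{\mathcal B}^j0.\tag{1}$$

Let $d=1+\lceil(\ell-1)/(k+1)\rceil$. Let $\mathcal C$ be the set of windows formed by the last $\ell+k$ tables of some $(Z^{i_1},\dots,Z^{i_d})$. Compute $W^K$ on $\mathcal S\times\mathcal C$.

**Online phase.** Every $k+1$ steps, read the current pair $(s,c)$. For $j=d-1,\dots,1$, compute $W^{K+d-j}$ at all states and all windows $c\oplus Z^{i_1}\oplus\dots\oplus Z^{i_j}$. Then play a block $\mathbf a$ that attains the maximum in (1) for $W=W^{K+d-1}$.

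### 5.2 Theoretical guarantees

**Theorem 3 (Planning with a margin).** Let $\varepsilon,\delta\in(0,1)$ and set

$$N=\Big\lceil\frac{8}{\varepsilon^2(1-\gamma)^4}\Big(\log\frac2\delta+\big(1+(\ell-1)|\mathcal S||\mathcal A|\big)\log|\mathcal S|\Big)\Big\rceil,\qquad K=\Big\lceil V_{\max}\log\frac{4V_{\max}}\varepsilon\Big\rceil.$$

With probability at least $1-\delta$, the resulting depth-$(\ell+k)$ policy satisfies, for all $(s,c)\in\mathcal S\times\Omega^\ell$,

$$\mathbb E\Big[\sum_{t\ge0}\gamma^tr(S_t,A_t)\,\Big|\,S_0=s,\ \Theta_{0:\ell-1}=c\Big]\ge V^\star_\ell(s,c)-\varepsilon V_{\max}.$$

Its preprocessing time, memory and per-decision time are at most $N^d\cdot\mathrm{poly}(|I|,k,1/\varepsilon,\log(1/\delta))$.

For $k=0$ this is the scheme of Pla et al. (2026b). A forecast that is 10% longer gives $d\le11$, and one that is twice as long gives $d=2$, whatever the depth.

*Proof sketch.* The optimal depth-$\ell$ policy is a feasible policy of the MDP whose actions are blocks. After $d$ blocks the initial window has been shifted out, so the dictionary argument applies with $d$ in place of $\ell$. See Appendix A.8. ∎

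## 6 Conclusion

We asked how far the exponential cost of deep look-ahead can be reduced. Under standard hypotheses, it survives coarse accuracy, unlimited preprocessing and any margin $O(\ell^\alpha)$ with $\alpha<1$. It disappears when the margin is linear in $\ell$. The governing quantity is $\ell/(k+1)$, the number of times the agent must revise its plan while a table crosses the window.

The lower bounds are conditional, and unconditional superpolynomial ones would separate PSPACE from P or from P/poly. They also use a horizon that is a large polynomial in $\ell$. It remains open to close the logarithmic gaps in the exponent, and to settle constant accuracy when the horizon is $O(\ell)$.

### AI use statement

This paper, including its proofs, was produced by an AI system.

## A Appendix

### A.1 Chains of polynomials

We first describe the input to the reduction. The point $z[i\leftarrow a]$ is $z$ with its $i$-th coordinate replaced by $a$.

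**Definition 2 (Chain).** A *chain* is a sequence $f_0,\dots,f_R\in\mathbb F_2[z_1,\dots,z_{n'}]$, with $R\ge1$, that satisfies three conditions.

1. The polynomial $f:=f_0$ involves only the *free* variables $z_1,\dots,z_n$.
2. For each $t\ge1$ there are an index $i_t$ and an operator
$$O_t(u,a,b)\in\{a+b,\ \ ab,\ \ 1-(1-a)(1-b),\ \ (1-u)a+ub\}$$
such that $f_t$ has degree at most 6 in $z_{i_t}$ and
$$f_{t-1}(z)=O_t\big(z_{i_t},\,f_t(z[i_t\leftarrow0]),\,f_t(z[i_t\leftarrow1])\big).\tag{2}$$
3. The polynomial $f_R$ is a product of factors, each of degree at most 3 in at most three variables.

A chain is given by these factors, the pairs $(i_t,O_t)$, and a *size* $M\ge2$ that bounds $n'$, $R$, the number of factors and the total degree of $f$. We set

$$\zeta=\frac1{20(M+1)}.$$

Let $\mathbb F$ be the field whose cardinality $q$ is the least power of two with $q\ge8M/\zeta$.

We use two standard chains. Let $\varphi(x,y)$ be a CNF formula, with $y=(y_1,\dots,y_m)$, in which each clause has at most three literals and each variable occurs at most three times. The second condition costs only a constant factor in length: replace the occurrences of a variable by new innermost existential variables, tied to it by a cycle of implications. Let

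$$\widehat\varphi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big),$$

where the literal $\neg z$ is read as $1-z$. This polynomial agrees with $\varphi$ on Boolean inputs and has degree at most 3 in each variable.

**The sum chain.** Start from $\widehat\varphi(x,y)\prod_i(1-y_i+\omega_iy_i)$, with new variables $\omega_i$, and sum out $y_m,\dots,y_1$ with the first operator. The free variables are $(x,\omega)$, and $M$ is linear in the number of variables and clauses. For Boolean $x$,

$$f(x,\omega)=\sum_{y:\ \varphi(x,y)=1}\ \prod_{i:\ y_i=1}\omega_i .$$

This is a nonzero polynomial in $\omega$ exactly when $\varphi(x,\cdot)$ is satisfiable.

**The quantifier chain** (Shen, 1992). Given $\mathsf Q_1y_1\cdots\mathsf Q_my_m\,\varphi(x,y)$, start from $\widehat\varphi$. For $i=m,\dots,1$, eliminate $y_i$ with the second operator if $\mathsf Q_i=\forall$ and with the third otherwise. After each elimination, apply the fourth operator to every remaining variable.

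An elimination at most doubles the individual degrees. The fourth operator makes its variable linear, raises no other individual degree, and preserves values on Boolean inputs. Hence all individual degrees are at most 6, and $M$ is polynomial in the length of the formula. The resulting $f(x)$ is multilinear and equals the truth value of the quantified formula on Boolean $x$.

All our lower bounds follow from the next statement.

**Proposition 1 (From chains to MDPs).** There is an absolute integer constant $C$ with the following property. Take a chain of size $M$, a set $\mathcal K\in\{\mathbb F,\ \mathbb F\setminus\{0\}\}$, and integers $k\ge0$ and $\ell\ge CM(k+1)$. In time $\ell^{O(1)}$ one can construct an instance of depth $\ell$, with rewards in $\{0,1\}$, such that:

- **(a)** If $\mathcal K=\mathbb F$ or $f\ne0$, then $v^\star_\ell\ge(1-1/\ell)V_{\max}$.
- **(b)** If $\mathcal K=\mathbb F\setminus\{0\}$ and $f=0$, then $v^\star_{\ell+k}\le2^{-\ell}V_{\max}$.
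- **(c)** If a depth-$(\ell+k)$ policy of size $\sigma$ has $v^\pi>2^{-\ell}V_{\max}$, then $f:\mathbb F^n\to\mathbb F$ has a Boolean circuit of size $\sigma\ell^{O(1)}$.

If $\ell\ge CM(k+\log_2M)$, two actions suffice.

We fix the chain and $\mathcal K$ in Appendices A.2–A.5.

### A.2 Sum-check on a fixed graph

A *path game* with $T$ moves consists of a directed graph with layers $0,\dots,T$, a starting position in layer 0, and independent Bernoulli bits. The bits are divided into batches $1,\dots,T$, some of which may be empty. At move $t$, batch $t$ is revealed and the player follows an edge into layer $t$. A *strategy* chooses this edge as a function of batches $1,\dots,t$. The graph does not depend on the bits.

Identify $\mathbb F^2$ linearly with the field of $q^2$ elements, and put

$$e(u)=(u,u^3)\in\mathbb F^4\qquad(u\in\mathbb F^2).$$

This is the parity-check map of the double-error-correcting code of Bose and Ray-Chaudhuri (1960). We need the following property:

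$$\text{for each }\Delta\ne0,\text{ at most two values }u\text{ admit some }\hat u\text{ with }e(u)-e(\hat u)=\Delta.\tag{3}$$

To see it, write $\Delta=(a,b)$. Then $\hat u=u+a$, and $a=0$ would force $\Delta=0$. In characteristic two the second coordinate gives $au^2+a^2u+a^3=b$, which has at most two roots.

**The game.** There are $R+1$ moves. Batch 1 is a uniform point $x\in\mathbb F^n$, and batch $t+1$ is a uniform challenge $\rho_t\in\mathbb F$. These are encoded by fair bits, which together form a vector $\xi$. Define

$$z^0=(x,0),\qquad z^t=z^{t-1}[i_t\leftarrow\rho_t],\qquad u_t=(z^{t-1}_{i_t},\rho_t)\in\mathbb F^2 .$$

After the start, a position is either $\bot$ or a triple: a claim in $\mathbb F$, a polynomial in $\mathbb F[X]$ of degree at most 6, and a checksum in $\mathbb F^4$. Each layer thus has at most $q^{12}+1$ positions.

- At move 1 the player chooses $\kappa_0\in\mathcal K$ and a polynomial $g_1$. It moves to $(\kappa_0,g_1,\Sigma_0)$ with $\Sigma_0=0$.
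- At move $t+1$, from $(\kappa_{t-1},g_t,\Sigma_{t-1})$, it chooses a *report* $\hat u_t=(a,a')\in\mathbb F^2$ and a polynomial $g_{t+1}$. If $\kappa_{t-1}\ne O_t(a,g_t(0),g_t(1))$, it moves to $\bot$ and stays there. Otherwise it moves to $(\kappa_t,g_{t+1},\Sigma_t)$, where
$$\kappa_t=g_t(a'),\qquad\Sigma_t=\Sigma_{t-1}+e(\hat u_t).$$

A final position $\nu$ is *accepted*, written $\mathrm{Acc}_\nu(\xi)=1$, if $\nu\neq\bot$ and

$$\kappa_R=f_R(z^R),\qquad\Sigma_R=\sum_{t=1}^Re(u_t).\tag{4}$$

**Lemma 1 (Completeness and soundness).** Some strategy is accepted whenever $f(x)\in\mathcal K$. Every strategy satisfies $\mathbb P(\text{accepted and }\kappa_0\ne f(x))\le\zeta$.

*Proof.* Let $g_t^\star(X)=f_t(z^{t-1}[i_t\leftarrow X])$, which is known at move $t$. Suppose that the player chooses $\kappa_0=f(x)$, $g_t=g_t^\star$ and $\hat u_t=u_t$. By (2), it avoids $\bot$ and has $\kappa_t=f_t(z^t)$ for every $t$, so it is accepted.

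Now fix any strategy. While the player has not reached $\bot$, put $\Delta_t=\Sigma_t-\sum_{j\le t}e(u_j)$. The quantities $g_t$, $g^\star_t$, $\Delta_{t-1}$ and $z^{t-1}$ are determined before $\rho_t$ is revealed. Call $\rho_t$ *bad* in either of two cases:

- $g_t\ne g_t^\star$ and $g_t(\rho_t)=g_t^\star(\rho_t)$;
- $\Delta_{t-1}\ne0$ and some report would make $\Delta_t=0$.

The first case covers at most six values of $\rho_t$. By (3), the second covers at most two. So a bad challenge occurs with probability at most $8R/q\le\zeta$.

Suppose that no challenge is bad and the player is accepted. Since $e$ is injective, a first false report would make $\Delta_t$ nonzero. It would then stay nonzero, contradicting (4). Hence all reports are true.

If $\kappa_{t-1}\ne f_{t-1}(z^{t-1})$, then avoiding $\bot$ requires $g_t\ne g_t^\star$ by (2). It follows that $\kappa_t=g_t(\rho_t)\ne f_t(z^t)$. A false $\kappa_0$ therefore leads to a false $\kappa_R$, again contradicting (4). ∎

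### A.3 A shallow network for the acceptance test

**Lemma 2 (Balanced network).** There is an absolute constant $D$ such that, in time $M^{O(1)}$, one can construct layers of gates $h^j(\xi)\in\{0,1\}^{W_j}$, for $j=0,\dots,D$, with these properties.

1. Each layer contains a constant-0 gate and a constant-1 gate, and $h^0=(0,1,\xi)$.
2. Each gate of layer $j\ge1$ equals $\max\{0,\langle w,h^{j-1}\rangle\}$ for an integer vector $w$ with $\sum_iw_i=0$ and $\|w\|_\infty\le w_{\max}=M^{O(1)}$.
3. For $j\ge1$, the number of ones in $h^j(\xi)$ does not depend on $\xi$.
4. For each final position $\nu$, some gate of layer $D$ equals $\mathrm{Acc}_\nu(\xi)$.

*Proof.* We first compute (4) with layers of *registers*, each holding an integer between 0 and $M^{O(1)}$. The initial registers are the bits of $\xi$. Every later register has the form $X'=\sum_i\psi_i(X_i)$, where the $X_i$ lie in the preceding layer and the $\psi_i$ are tables of nonnegative integers. Field elements are stored as integers below $q$, using a basis over $\mathbb F_2$. Each of the following operations takes at most two layers.

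- Copy a register, or assemble a field element from its bits.
- Apply any function to a constant number of field elements. Pack them into one integer, then apply a table.
- Add many field elements. Add each binary digit as an integer, then assemble the parities.
- Multiply many field elements. Add their discrete logarithms, assigning to zero a value larger than any possible sum of logarithms, then apply a table.

All tables can be built in time $M^{O(1)}$. Each coordinate of each $z^t$ is a predetermined one of $0$, $x_i$, $\rho_j$. Thus every $e(u_t)$, and every factor of $f_R(z^R)$, is a function of at most three input field elements. One round of sums and products gives the right-hand sides of (4). Each $\mathrm{Acc}_\nu$ is a function of these five field elements. So a constant number of register layers suffices.

Next we replace each register layer by two gate layers. Suppose that every indicator $\mathbf 1[X_i=a]$ is an integer linear form in the current gates, as is true for $h^0$. The first new layer contains, for all $i,i',a,a'$, the gate

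$$\mathbf 1[X_i=a,\ X_{i'}=a']=\max\{0,\ \mathbf 1[X_i=a]+\mathbf 1[X_{i'}=a']-1\}.$$

For each register $X'$ of the next layer, both $X'$ and $X'^2$ are linear forms in these gates, with polynomially bounded integer coefficients. The second new layer contains, for each $X'$ and each $a$ in its range, the gate

$$\mathbf 1[X'=a]=\max\{0,\ 1-(X'-a)^2\}.$$

Add the two constant gates to both layers. Apart from these, the first layer has exactly one active gate per pair $(i,i')$, and the second has exactly one per register. This proves property 3. Finally, choose the weight on the constant-0 gate so that each $w$ sums to zero. ∎

A controller can take maxima and averages, but it cannot subtract. We remove the negative weights with a common offset, a device also used for straight-line programs by Balaji et al. (2019).

For a weight vector $w$ of layer $j$, and also for $w=0$, define a probability vector on layer $j-1$ by

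$$\mu_w(i)=\frac{1+w_i/w_{\max}}{W_{j-1}} .$$

Set $Y^0=h^0$. For a gate $i$ of layer $j$ with weights $w$, set

$$Y^j_i=\max\{\langle\mu_0,Y^{j-1}\rangle,\ \langle\mu_w,Y^{j-1}\rangle\}\in[0,1].\tag{5}$$

Let $\bar h^j$ be the mean of the coordinates of $h^j$. We have $\langle\mu_w,h^{j-1}\rangle=\bar h^{j-1}+\langle w,h^{j-1}\rangle/(w_{\max}W_{j-1})$. Induction from $\Phi_0=0$ and $\eta_0=1$ therefore gives

$$Y^j_i=\Phi_j+\eta_jh^j_i,\qquad\Phi_j=\Phi_{j-1}+\eta_{j-1}\bar h^{j-1},\qquad\eta_j=\frac{\eta_{j-1}}{w_{\max}W_{j-1}}.\tag{6}$$

The offset $\Phi_D$ is the same for all gates of layer $D$, and $\eta_D\ge M^{-O(1)}$. Moreover, $\mathbb E\Phi_D$ is computable in polynomial time, because $\mathbb E\bar h^0=1/2$ and the other $\bar h^j$ are constants.

### A.4 Reduction to disjoint lanes

A *lane game* is a path game whose bits are partitioned into sets called *lanes*, each with at most one bit per batch. Every final position names a lane. The player wins if all bits of that lane equal 1. Because lanes are disjoint, each bit can later be realized by one table entry.

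**Lemma 3 (Lane game).** In time $M^{O(1)}$, one can extend the game of Appendix A.2 to a lane game with $T=R+2D+3$ moves, and compute rationals $\beta_0\ge0$ and $\beta_1\ge M^{-O(1)}$, such that the following holds. If a strategy for the first $R+1$ moves is accepted with probability $a$, then its best continuation wins with a probability in

$$[\,\beta_0+\beta_1(a-\zeta),\ \ \beta_0+\beta_1a\,].$$

*Proof.* Regard the two constants of $h^0$ as bits of batch 1, with means 0 and 1. Put $p=\zeta\eta_D/D$. A player who reaches $\nu$ is placed at the gate $\mathrm{Acc}_\nu$ of layer $D$.

*Descent.* For $j=D,\dots,1$, a player at a gate of layer $j$ with weights $w$ makes two moves.

1. With an empty batch, it chooses $\mu\in\{\mu_0,\mu_w\}$.
2. A batch of new independent *tickets* $B_{j,\mu',i}\sim\mathrm{Bernoulli}(p\mu'(i))$ is revealed, one for each probability vector $\mu'$ of layer $j$ and each gate $i$ of layer $j-1$. The player moves to a gate $i$ of its choice and collects $B_{j,\mu,i}$.

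On reaching layer 0, it also collects the bit located there. It now holds $D+1$ distinct bits. The position records their names and not their values, so the graph is fixed and has size $M^{O(1)}$.

Fix $\xi$. Let $U^j_i$ be the largest probability, starting from gate $i$ of layer $j$, that all bits still to be collected equal 1. Then $U^0=h^0$ and

$$U^j_i=\max_{\mu\in\{\mu_0,\mu_w\}}\mathbb E\max_{i'}B_{j,\mu,i'}U^{j-1}_{i'} .$$

Bounding the inner maximum by a sum shows that the expectation is at most $p\langle\mu,U^{j-1}\rangle$. For a given $\mu$, ticket $i'$ is the only one equal to 1 with probability at least $p\mu(i')(1-p)$. So the expectation is at least $p(1-p)\langle\mu,U^{j-1}\rangle$. By (5) and induction, $p^j(1-p)^jY^j\le U^j\le p^jY^j$. Since $Y^D\le1$ and $Dp=\zeta\eta_D$, we obtain

$$p^D(Y_i^D-\zeta\eta_D)\le U_i^D\le p^DY_i^D.\tag{7}$$

*Last two moves.* As in the reduction of Pla et al. (2026a), the player now commits to an expected maximum before seeing its outcome. With an empty batch, it chooses *safe* or *gamble*. The last batch then reveals one bit $B_{\rm safe}$ of mean $1-2^{-D}$ and, for every earlier bit $B$, a fair companion bit $B'$. The lanes are $\{B_{\rm safe}\}$ and the pairs $\{B,B'\}$.

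A safe player must take the lane $\{B_{\rm safe}\}$. A gambler may take the lane of any bit that it holds. If $j$ of these bits equal 1, its best winning probability is $1-2^{-j}$. This exceeds the safe value only for $j=D+1$. The value of the last two moves is therefore

$$1-2^{-D}+2^{-D-1}\,\mathbf 1[\text{all collected bits equal }1].$$

Given $\xi$ and $\nu$, the best winning probability is thus $1-2^{-D}+2^{-D-1}U^D_i$, where $i$ is the gate $\mathrm{Acc}_\nu$. Apply (6) and (7), and average over $\xi$. The claim follows with

$$\beta_0=1-2^{-D}+2^{-D-1}p^D\,\mathbb E\Phi_D,\qquad\beta_1=2^{-D-1}p^D\eta_D .\qquad∎$$

### A.5 Proof of Proposition 1

Let $A_0=M^{O(1)}$ bound the out-degrees of the lane game. We use either $A_0$ actions and $\lambda=1$, or two actions and $\lambda=\lceil\log_2A_0\rceil$. At each position, fix a surjection from action words of length $\lambda$ onto the outgoing edges. Put

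$$\tau_t=t(k+\lambda),\qquad\Lambda=\tau_T+\ell .$$

For a large enough absolute $C$, the hypothesis on $\ell$ gives $\ell\ge(T+1)(k+\lambda)$ in both cases. In particular,

$$\tau_T+\lambda\le\tau_1+\ell-1.\tag{8}$$

**MDP construction.** A *trial* plays the lane game once and lasts $\Lambda$ steps. Its states record the time since the trial began.

1. Before time $\tau_T+\lambda$, the state also records the game position and the partial action word. Move $t$ is selected by the actions at times $\tau_t,\dots,\tau_t+\lambda-1$. At other times only the clock advances. All these transitions are deterministic.
2. From time $\tau_T+\lambda$ on, the state records only the clock and either the chosen lane or the symbol *lost*.
3. If a lane has a bit in batch $t$, its state at time $\tau_t+\ell-1$ is a *checkpoint*. By (8), this state exists. There, action 0 stays in the lane with probability equal to the mean of the bit, and otherwise leads to *lost*. All other actions lead to *lost*. Away from checkpoints only the clock advances.

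The trial is won if the agent is still in a lane at time $\Lambda$.

The MDP runs $J=\lceil\ell/(\beta_1\zeta)^2\rceil$ trials in succession. It contains a separate copy of the trial for each trial number and each count of previous wins. At time $J\Lambda$ it enters an absorbing *goal* state if the number of wins is at least

$$J\big(\beta_0+\beta_1(1-3\zeta)\big),$$

and another absorbing state otherwise. The reward is 1 at the goal and 0 elsewhere. With $1-\gamma=1/(2\ell J\Lambda)$, every policy satisfies

$$v^\pi=\gamma^{J\Lambda}\,V_{\max}\,\mathbb P^\pi(\text{goal}),\qquad\gamma^{J\Lambda}\ge1-\frac1{2\ell}.\tag{9}$$

The numbers of states and actions, the bit lengths of the probabilities, the horizon $V_{\max}$ and the construction time are all $\ell^{O(1)}$.

**Information available to the agent.** In each copy, identify each bit of the game with the table entry for action 0 at its checkpoint. Batch $t$ then lies in the table of trial time $\tau_t+\ell-1$. These entries are distinct, so they are independent and have the required laws.

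During move $t$, a depth-$\ell$ window reaches at least time $\tau_t+\ell-1$. By (8), no batch has left the window yet. Hence the window contains batches $1,\dots,t$.

During move $t$, a depth-$(\ell+k)$ window reaches at most time

$$(\tau_t+\lambda-1)+(\ell+k-1)=\tau_{t+1}+\ell-2 .$$

Hence it contains no later batch. At time 0 of the trial it contains no batch at all.

**Completeness.** In case (a), $\mathbb P(f(x)\in\mathcal K)\ge1-M/q\ge1-\zeta$ by the Schwartz–Zippel lemma. Lemmas 1 and 3 give a strategy that wins with probability at least $\beta_0+\beta_1(1-2\zeta)$. A depth-$\ell$ agent can follow it in every trial, and the bits of each trial are independent of the preceding history.

By Hoeffding's inequality, this agent misses the goal with probability at most $e^{-2J\beta_1^2\zeta^2}\le2^{-\ell}\le1/(2\ell)$. Together with (9), this proves (a).

**Soundness.** Fix a depth-$(\ell+k)$ policy $\pi$ and a trial number. The history up to time 0 of that trial determines which copy is played. Given this history, the bits of that copy have their original law. They are independent of all other table entries and of the policy's randomness.

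Call a joint value of the history, those other entries and that randomness a *context*. By the bounds on the window, each context turns $\pi$ into a strategy of the lane game. The trial is won only if that strategy wins. We claim:

$$\text{if }v^\pi>2^{-\ell}V_{\max},\text{ then some context gives a strategy accepted with probability above }1-4\zeta.\tag{10}$$

Suppose that no context of any trial does. By Lemma 3, each trial is then won with conditional probability at most $\beta_0+\beta_1(1-4\zeta)$, given the past. The number of wins is stochastically dominated by a binomial variable with this parameter. Hoeffding's inequality gives $\mathbb P^\pi(\text{goal})\le e^{-2J\beta_1^2\zeta^2}\le2^{-\ell}$, and (9) proves the claim.

In case (b), every allowed $\kappa_0$ is false. By Lemma 1, every strategy is accepted with probability at most $\zeta<1-4\zeta$. So (10) proves (b).

**Extraction of a circuit.** In case (c), fix a context given by (10). By Lemma 1, the first claim $\kappa_0$, which is now a function of $x$ alone, equals $f(x)$ on more than a $1-5\zeta$ fraction of $\mathbb F^n$.

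To compute $\kappa_0$, unroll the policy circuit and the deterministic transitions for the first $\tau_1+\lambda\le\ell$ steps of the trial. Hard-wire the initial memory, the random bits, and every table entry other than those encoding $x$. The resulting circuit has size $\sigma\ell^{O(1)}$.

Given any $x$, draw $x'$ uniformly from $\mathbb F^n$. Evaluate the circuit at $x+tx'$ for $M+1$ distinct nonzero values $t\in\mathbb F$. Each of these points is uniform, so all answers are correct with probability at least $1-5\zeta(M+1)=3/4$. In that case, interpolation at $t=0$ returns $f(x)$, because $\deg f\le M$.

A majority over $O(1+n\log q)$ repetitions has error probability below $q^{-n}$. Some fixed choice of the directions $x'$ is therefore correct for every $x$. This proves (c). ∎

### A.6 Proof of Theorem 1

**Membership.** For polynomial $H$, the value $(\mathcal T_\ell^H0)(s,c)$ can be computed in polynomial space. Use depth-first recursion, enumerating the actions and the new table at each level. The average over the initial window is computed in the same way.

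All numbers have polynomial length, since their denominators divide the $(H+\ell)$-th power of the product of the denominators in the input. For $H=\lceil3V_{\max}\rceil$, the result is within $e^{-3}V_{\max}$ of $v^\star_\ell$. This decides $\mathrm{GAP}_k$, because $\ell\geq 2$ and $v^\star_\ell\le v^\star_{\ell+k}$.

**Part 1.** Deciding the truth of a closed quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer, 1973). Its quantifier chain has no free variables, and $f$ is its truth value. Let $\ell$ be the least integer with $\ell\ge CM(k(\ell)+\log_2M)$. Since $k=O(\ell^\alpha)$ with $\alpha<1$, we have $\ell=M^{O(1)}$.

Apply Proposition 1 with $\mathcal K=\mathbb F\setminus\{0\}$. It produces, in deterministic polynomial time, a two-action instance that is YES if the formula is true and NO otherwise.

**Part 2.** We use the sparsification lemma (Impagliazzo et al., 2001). For every $\epsilon>0$, it rewrites a 3-CNF formula on $n$ variables, in time $2^{\epsilon n}n^{O(1)}$, as a disjunction of at most $2^{\epsilon n}$ such formulas with $O_\epsilon(n)$ clauses each.

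The sum chain of a formula has size linear in its number of variables and clauses. The randomized ETH therefore gives $c_0>0$ such that deciding whether $f\neq0$, for sum chains of size $M$ with no variables $x$, is impossible in randomized time $O(2^{c_0M})$.

Let $\ell$ be the least integer with $\ell\ge CM(k(\ell)+1)$. Minimality of $\ell$ and monotonicity of $k$ give $\ell-1<CM(k(\ell)+1)$. Hence

$$\ell/(k(\ell)+1)=CM.\tag{11}$$

Since $(k+1)\log\ell=o(\ell)$, it follows that $\log\ell=o(M)$. Proposition 1, with $\mathcal K=\mathbb F\setminus\{0\}$, thus produces an instance in time $2^{o(M)}$. An algorithm as in the statement would decide whether $f\ne0$ in time $2^{cCM+o(M)}$. This is impossible for $c<c_0/C$. ∎

### A.7 Proof of Theorem 2

Both sequences come from Proposition 1 with $\mathcal K=\mathbb F$ and $M\ge n$. Property (a) gives the bound on $v^\star_\ell$.

**Part 1.** Fix a PSPACE-complete language. The reduction of Stockmeyer and Meyer (1973) constructs, in time $n^{O(1)}$, a quantified 3-CNF formula with free variables $x\in\{0,1\}^n$ that is true exactly on the words of the language. Take its quantifier chain, and choose $\ell$ as in Part 1 of Theorem 1.

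By (c), nontrivial policies of polynomial size give polynomial-size circuits for $f$. On Boolean inputs, these circuits decide the language.

**Part 2.** By sparsification, the nonuniform ETH gives constants $c_1,C_1>0$ such that satisfiability of 3-CNF formulas with $n$ variables and at most $C_1n$ clauses needs circuits of size $2^{c_1n}$ for infinitely many $n$.

Each such formula is a circuit of size $O(n)$. Valiant (1976) constructs, in polynomial time, a circuit of size $O(n\log n)$ that simulates any of them once its program inputs $x$ are suitably set. This setting is also computable in polynomial time. Introducing a variable for each gate gives a single formula $\varphi_n(x,y)$, with $O(n\log n)$ variables and clauses, such that $\varphi_n(x,\cdot)$ is satisfiable exactly when the programmed formula is.

Take the sum chain of $\varphi_n$, so that $M=O(n\log n)$, and choose $\ell$ as in (11). Then $\ell=n^{O(1)}$ and $d=\Theta(M)$, so $n=\Omega(d/\log d)$.

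By (c), a nontrivial policy of size $\sigma$ gives a circuit of size $\sigma n^{O(1)}$ for $f(x,\omega)$. Evaluating it at a random $\omega$ decides satisfiability with error at most $\zeta$. Repeating the test and fixing the randomness gives a deterministic circuit of size $\sigma n^{O(1)}$. Hence, for infinitely many $n$,

$$\sigma\ge2^{c_1n}/n^{O(1)}=2^{\Omega(d/\log d)}.$$

**Converse.** Let $H=\lceil V_{\max}\log(2V_{\max}/\varepsilon)\rceil$. The policy that is greedy with respect to $\mathcal T_\ell^H0$, with fixed tie-breaking, loses at most $2\gamma^HV_{\max}^2\le\varepsilon V_{\max}$ at every augmented state. By Appendix A.6, its action is computable from $(I,s,c)$ in space polynomial in $|I|$ and $1/\varepsilon$. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, this map has polynomial-size circuits, and we hard-wire $I$ and $H$. ∎

### A.8 Proof of Theorem 3

The first step compares the two depths. The remaining steps adapt the proof of Theorem 2 of Pla et al. (2026b) to blocks.

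**Comparison with depth $\ell$.** Let $\mathcal B$ be the operator (1) with the dictionary average replaced by an expectation over $Z\sim L^{\otimes(k+1)}$. It is the Bellman operator of an MDP on $\mathcal S\times\Omega^{\ell+k}$ with action set $\mathcal A^{k+1}$ and discount $\gamma^{k+1}\le\gamma$. Let $W^\star$, with values in $[0,V_{\max}]$, be its fixed point.

The actions of an optimal stationary depth-$\ell$ policy at times $0,\dots,k$ depend only on $S_0$ and $\Theta_{0:\ell+k-1}$. That policy is therefore also a stationary policy of the block MDP. Consequently, for all $(s,c)\in\mathcal S\times\Omega^\ell$,

$$\mathbb E\big[W^\star(s,c,\Theta_{\ell:\ell+k-1})\big]\ge V^\star_\ell(s,c).\tag{12}$$

**Model error.** The window $c\oplus Z$ retains only $\ell-1$ tables of $c$. So there are at most $|\mathcal S||\Omega|^{\ell-1}$ functions $Z\mapsto W^\star(s,c\oplus Z)$. Put $\eta=\varepsilon(1-\gamma)/4$. By Hoeffding's inequality, a union bound and the choice of $N$, all their dictionary averages are within $\eta$ of their expectations with probability at least $1-\delta$.

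On this event, $\|\widehat{\mathcal B}W^\star-W^\star\|_\infty\le\gamma\eta$. Contraction then gives

$$\|W^{K+d-1}-W^\star\|_\infty\le\gamma^KV_{\max}+\frac{\gamma\eta}{1-\gamma}.$$

**From scores to values.** Every block score used online differs from the optimal action value in the block MDP by at most

$$\gamma^KV_{\max}+\frac{\gamma\eta}{1-\gamma}+\eta\le\frac\varepsilon2.$$

The chosen block thus loses at most $\varepsilon$ in one Bellman step. The policy loses at most $\varepsilon/(1-\gamma^{k+1})\le\varepsilon V_{\max}$ against $W^\star$ at every state and window. Combining this with (12) proves the guarantee.

**Computational guarantees.** Since $d(k+1)\ge\ell+k$, every window $c\oplus Z^{i_1}\oplus\dots\oplus Z^{i_d}$ lies in $\mathcal C$. The set $\mathcal C$ is closed under $c\mapsto c\oplus Z^i$ and has at most $N^d$ elements. Both phases therefore compute the stated iterates exactly, using at most $(K+d)N^d$ backups.

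One backup, for one window and all states, takes $O(N|\mathcal S|)$ operations for the averages. It takes $O((k+1)|\mathcal S||\mathcal A|)$ more to maximize over blocks by backward induction. All numbers have polynomial bit length. This gives the stated bounds. ∎
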